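# How Long the Norm Holds: Sharp Depth Horizons for Prejudiced and Neutral Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

The type and position of normalization layers decide whether an untrained ReLU network spreads its guesses evenly or favors one class. Francazi, Pinto, Lucchi and Baity-Jesi (2026) proved this at fixed depth, for infinite width $n$ and input dimension $d$. We let the depth grow with $n$ and $d$ and determine how far their laws extend. For BatchNorm, in either position, they hold up to an explicit depth $L_*(n,d)$ and first fail at $(1+o(1))L_*$. Here $L_*\approx5.34\,n^{1/4}$ if $d\gg n^{3/4}$, and $L_*\approx 6.86\,d^{1/3}$ if $d\ll n^{3/4}$. The failure is caused by exponentially rare inputs that capture part of the batch variance. For LayerNorm after the activation, the neutral output law holds if and only if the depth is $o(2^n)$. Two designs with the same infinite-width output law thus have exponentially different ranges of validity.

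## 1 Introduction

Normalization layers are a standard part of deep neural networks, and they shape predictions before any training takes place. An untrained classifier may be **neutral**, giving each class a similar share of the data, or **prejudiced**, giving one class much more than its share. This effect is called Initial Guessing Bias (IGB) (Francazi et al., 2024).

Francazi et al. (2026) classified the four ways of combining ReLU with Batch Normalization (BN) or Layer Normalization (LN). Normalizing after ReLU gives neutrality. BN before ReLU gives a weak prejudice that is independent of depth, and LN before ReLU gives a prejudice that grows with depth. These theorems send the width to infinity first, so they do not say how many layers a network of given width can have.

This paper asks: **up to what depth does normalization control the initial predictions of a finite-width network?** The table summarizes the answer.

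| Design | State at fixed depth | Range proved here |
|---|---|---|
| BN + ReLU | weak prejudice | holds to $(1-\varepsilon)L_*$, first fails before $(1+\varepsilon)L_*$ |
| ReLU + BN | neutral | same horizon for the output law |
| ReLU + LN | neutral | output law holds if and only if $L=o(2^n)$ |
| LN + ReLU | growing prejudice | deep prejudice whenever $n,L\to\infty$ |

The first two rows are the main result. They give the exponent and the leading constant, with no relation imposed between $n$ and $d$. The last row is elementary and is included for completeness.

## 2 Background and Framework

**Initial State and Depth.** Bassi et al. (2026) connected IGB with mean-field theory, also taking width to infinity before depth. Without normalization, finite-width effects become large at depth of order $n$ (Hanin and Nica, 2020). For linear recurrences the scale is $\sqrt n$ (Seleznova, 2026).

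**Normalization.** The closest work on BN is the infinite-width theory of Yang et al. (2019). Their Theorem 3.7 shows that the eigenvalue governing fluctuations of sample norms tends to one with the batch size. Our horizon comes from the quadratic term in this marginal direction. They also observed dominant samples for rapidly growing activations, and found the factor $\pi/(\pi-1)$ in gradient growth; see also Luther and Seung (2019). Labatie (2019) observed numerically that batch-normalized signals become heavy-tailed at large depth. These works do not locate a critical depth.

Depth-uniform bounds for BN are known for linear activations (Daneshmand et al., 2021), and for nonlinear ones under an assumed mixing property (Joudaki et al., 2023a). Both need the width to exceed the batch size, so neither covers the full-batch setting of IGB theory.

For LN after the activation, Joudaki et al. (2023b) proved decorrelation at infinite width and observed numerically that finite-width errors do not accumulate. Agarwal et al. (2021) gave layerwise concentration bounds for related normalized networks.

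**Setting and Main Notation.** We use the full-batch setting of Francazi et al. (2026), with equal hidden widths.

- Inputs have law $\nu=\mathcal N(0,I_d)$, and $\langle\cdot\rangle$ is the average under $\nu$.
- The multilayer perceptron has $L$ hidden layers of width $n$, zero biases, and independent centered Gaussian weights of variance $1/\text{fan-in}$. Another variance only rescales the output. Networks of different depths share their hidden weights.
- Normalizations have gain one, shift zero and no stabilizing constant. BN uses means and variances under $\nu$. LN sends constant vectors to zero.

With two output nodes, $O=(O_0-O_1)/\sqrt2$ is distributed as a single output node. Its center is $\mu=\langle O\rangle$, and $G_0=\nu(O>0)$ is the fraction of data guessed as class 0. Let $\zeta$ be standard normal, with distribution function $\Phi$. Put

$$
m_0=\frac1{\sqrt{2\pi}},\quad v=\frac12-m_0^2,\quad \gamma_*=\frac1{\pi-1},\quad \lambda=1+\gamma_*,\quad b=\frac{\gamma_*}4,
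$$

$$
\omega=\frac{\operatorname{Var}\big((\zeta_+-m_0)^2\big)}{v^2}=\frac{5\pi^2-8\pi-4}{(\pi-1)^2}.
$$

Let $(v_\infty,\gamma_\infty)$ be $(v,\gamma_*)$ for BN + ReLU, and $(1,0)$ for normalization after ReLU. With the hidden weights fixed, we average over the output weights to define the *variance ratio* and the *output error*:

$$
\gamma_L=\frac{\mathbb E_{\rm out}\,\mu^2}{\mathbb E_{\rm out}\operatorname{Var}_\nu O},\qquad
\Delta_L=\mathbb E_{\rm out}\sup_a\big|\nu(O-\mu\le a\sqrt{v_\infty})-\Phi(a)\big|.
$$

For these three designs, the fixed-depth theorems give $\gamma_L\to\gamma_\infty$ and $\Delta_L\to0$.

## 3 Rare vs. Typical Inputs: Why Depth Destabilizes BatchNorm

This section gives intuition only. The proofs do not rely on it.

Let $s$ be the norm of the centered representation of an input, scaled so that $\langle s^2\rangle=1$. To leading order, one BN layer maps $s$ to

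$$
q(s)=\sqrt{s^2+\gamma_*(s-1)^2}.
$$

Near $s=1$ there is no restoring force. The deviation $\xi=s^2-1$ has drift $b\xi^2$ and receives noise of variance $\omega/n$ at each layer. An input that starts high, or is pushed up by the noise, can escape. Its squared norm then grows by the factor $\lambda$ per layer.

Early escapes are exponentially rare, but the subsequent growth eventually makes up for this. Optimizing over the starting point and the escape path gives the depth at which escaped inputs begin to affect the batch variance:

$$
L_*(n,d)=\min_{\xi\ge0}\left\{\frac{d\,\xi^2}{4\log\lambda}+\int_\xi^\infty\frac{2\,dy}{by^2+\sqrt{b^2y^4+2\omega(\log\lambda)/n}}\right\}.\tag{1}
$$

Using $\int_0^\infty(\sqrt{1+y^4}-y^2)\,dy=\Gamma(1/4)^2/(6\sqrt\pi)$, one finds

$$
L_*\sim\begin{cases}\dfrac{\Gamma(1/4)^2}{3\sqrt\pi}\left(\dfrac{n}{2b^2\omega\log\lambda}\right)^{1/4}\approx5.34\,n^{1/4},& d\gg n^{3/4},\\[3mm]
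3\left(\dfrac{(\pi-1)^2d}{\log\lambda}\right)^{1/3}\approx6.86\,d^{1/3},& d\ll n^{3/4}.\end{cases}
$$

## 4 How Depth Limits the Effect of Normalization

### 4.1 Batch Normalization

> **Theorem 4.1 (Informal: BatchNorm + ReLU).** The weakly prejudiced state, with variance ratio $1/(\pi-1)$, holds at all depths up to $(1-\varepsilon)L_*$. Before depth $(1+\varepsilon)L_*$, the variance ratio drops by an absolute constant and the output leaves its predicted Gaussian law.

> **Theorem 4.2 (Informal: ReLU + BatchNorm).** The neutral state holds at all depths up to $(1-\varepsilon)L_*$. Before depth $(1+\varepsilon)L_*$, the output leaves its predicted Gaussian law.

Theorem B.1 makes both statements precise. It also shows that the error grows from polynomially small to a constant within logarithmically many layers.

The proof has to overcome two difficulties. BN couples all inputs, so the outliers alter the statistics that drive them. Also, the outliers must be shown to exist in a typical network, which does not follow from their expected mass.

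### 4.2 Layer Normalization

> **Theorem 4.3 (Informal: ReLU + LayerNorm).** The neutral Gaussian output law holds if and only if $L=o(2^n)$.

> **Theorem 4.4 (Informal: LayerNorm + ReLU).** If width and depth both diverge, at any relative speed, a single class receives almost all the data.

The formal statements are Theorems C.1 and C.2.

### 4.3 Comparing the Two Norms

For ReLU networks, placement selects the initial state. Among the designs whose state is independent of depth, the type of normalization decides how long the output law lasts. BN fixes only the average squared norm over the data, which leaves individual inputs free to escape. LN resets the norm of each input, and its neutral law fails only when whole layers become inactive.

## 5 Conclusion

The fixed-depth laws for normalized ReLU networks extend to growing depth, with sharp horizons $L_*(n,d)$ for BN and $2^n$ for ReLU + LN. For BN, sharpness concerns the first failure of the output law and, for BN + ReLU, of the variance ratio. We do not determine later depths or the law of $G_0$ beyond the horizon. The failure also relies on the infinite dataset, since a small batch need not contain the rare inputs responsible for it.

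## References

- Agarwal, Awasthi, Kale (2021). A deep conditioning treatment of neural networks. arXiv:2002.01523.
- Bassi, Baity-Jesi, Lucchi, Albert, Francazi (2026). When bias meets trainability: connecting theories of initialization. arXiv:2505.12096.
- Baxendale, Stroock (1988). Large deviations and stochastic flows of diffeomorphisms. *Probab. Theory Related Fields*.
- Bolthausen (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.*
- Cho, Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- Daneshmand, Joudaki, Bach (2021). Batch normalization orthogonalizes representations in deep random networks. arXiv:2106.03970.
- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Diaconis, Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
- Francazi, Lucchi, Baity-Jesi (2024). Initial guessing bias: how untrained networks favor some classes. *ICML*.
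- Francazi, Pinto, Lucchi, Baity-Jesi (2026). Where you place the norm matters: from prejudiced to neutral initializations. *AISTATS*; arXiv:2505.11312.
- Freidlin, Wentzell (1984). *Random Perturbations of Dynamical Systems*. Springer.
- Hanin, Nica (2020). Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*
- Joudaki, Daneshmand, Bach (2023a). On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
- Joudaki, Daneshmand, Bach (2023b). On the impact of activation and normalization in obtaining isometric embeddings at initialization. arXiv:2305.18399.
- Labatie (2019). Characterizing well-behaved vs. pathological deep neural networks. arXiv:1811.03087.
- Luther, Seung (2019). Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942.
- Rister, Rubin (2020). Probabilistic bounds on neuron death in deep rectifier networks. arXiv:2007.06192.
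- Seleznova (2026). How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113.
- Yang, Pennington, Rao, Sohl-Dickstein, Schoenholz (2019). A mean field theory of batch normalization. arXiv:1902.08129.

# Appendix

## A Notation and Gaussian Tools

For a representation $u=u(x)$, put

$$
s=|u|,\quad e=u/s,\quad \xi=s^2-1,\quad\Sigma=\langle uu^\top\rangle,\quad V=\langle(s-1)^2\rangle,\quad R=\|\Sigma\|_F.
$$

Primes refer to a second input $x'$, and $\langle\!\langle\cdot\rangle\!\rangle$ averages over independent $x,x'$. The cosine $\rho=e\cdot e'$ is set to zero if $ss'=0$. We write $\|\cdot\|$ for $L^2$ norms over the data and $\|\cdot\|_p$ for norms over a standard Gaussian vector $w$. Since $R^2=\langle\!\langle(u\cdot u')^2\rangle\!\rangle$ and $\nu(s<1/2)\le4V$,

$$
\langle\!\langle\rho^2\rangle\!\rangle\le16R^2+8V.\tag{2}
$$

We use three standard inequalities.

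- **Gebelein.** Square-integrable functions of two jointly Gaussian variables with correlation $\rho$ have correlation at most $|\rho|$ in absolute value.
- **Gaussian concentration.** An $A$-Lipschitz function of $w$ differs from its median by more than $a$ with probability at most $2e^{-a^2/(2A^2)}$.
- **Bernstein.** If $X$ averages $n$ independent centered variables of bounded sub-exponential norm, then $\mathbb Ee^{pX}\le e^{Cp^2/n}$ for $|p|\le cn$.

For $z=w\cdot u$, the ReLU kernel is $\mathbb E z_+z'_+=ss'(m_0^2+v\kappa(\rho))$ (Cho and Saul, 2009; Daniely et al., 2016). The function $\kappa$ is a power series with nonnegative coefficients summing to one and no constant term. Its linear coefficient is $\lambda/2<0.74$, and all its other terms are even. Therefore $f^\circ=(z_+-m_0)/\sqrt v$ satisfies

$$
\mathbb E f^\circ(x)f^\circ(x')=ss'\kappa(\rho)+\gamma_*(s-1)(s'-1).\tag{3}
$$

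On the diagonal this equals $q(s)^2$. The function $q$ is $\sqrt\lambda$-Lipschitz, with $q(1)=1$ and

$$
q(s)^2\ge\max(s^2,1/\pi),\qquad q(s)\ge\sqrt\lambda\,s-1,\qquad 1+q(s)^2\le\lambda(1+s^2).\tag{4}
$$

The next lemma is a quantitative form of the argument of Diaconis and Freedman (1984).

> **Lemma A.1.** $\mathbb E_w\sup_a|\nu(w\cdot u\le a)-\Phi(a)|\le C(R+\sqrt V)^{1/3}$.

*Proof.* We may assume $\epsilon=R+\sqrt V\le1$. For fixed $a$, the bias is at most $C\langle|s-1|\rangle$. By Gebelein and (2), the variance is at most $\langle\!\langle|\rho|\rangle\!\rangle\le C\epsilon$. Monotonicity and a grid of $M$ Gaussian quantiles give the bound $1/M+C\sqrt{M\epsilon}$. Take $M=\lceil\epsilon^{-1/3}\rceil$. ∎

## B Batch Normalization

Set

$$
\ell=\min(n^{1/4},d^{1/3}),\qquad r=\ell^{-4/3},\qquad t=\ell^{-7/5}.
$$

> **Theorem B.1 (BN + ReLU and ReLU + BN).** Let $n,d\to\infty$ in any manner. For either placement there are absolute constants $c_0,C>0$ and a random depth $\sigma$ with
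> $$\sigma/L_*(n,d)\to1\quad\text{in probability},$$
> such that the following hold with probability tending to one.
>
> 1. For all $1\le L<\sigma$, we have $\Delta_L\le C\ell^{-4/9}$ and $|\gamma_L-\gamma_\infty|\le C\ell^{-8/3}$.
> 2. At some $L\in[\sigma,\sigma+C\log\ell]$, we have $\Delta_L\ge c_0$. For BN + ReLU, also $\gamma_L\le\gamma_*-c_0$.
>
> If $\varepsilon>0$ is fixed and $1\le L\le(1-\varepsilon)L_*$, then $G_0$ converges in law to $\Phi(\sqrt{\gamma_\infty}\,\zeta)$.

Throughout, $\ell$ is large. It suffices to work along subsequences on which

$$
\frac{\omega\ell^4}{2n}\to\alpha\in[0,\omega/2],\qquad\frac d{4\ell^3}\to\beta\in[1/4,\infty].
$$

Then $\alpha=\omega/2$ or $\beta=1/4$. With the convention $\infty\cdot0=0$, define

$$
p(y)=\frac{2\log\lambda}{by^2+\sqrt{b^2y^4+4\alpha\log\lambda}},\qquad J=\min_{y\ge0}\Big\{\beta y^2+\int_y^\infty p\Big\}.
$$

The function $p$ solves $by^2p+\alpha p^2=\log\lambda$. On this parameter range, $J$ is finite, positive and continuous. At $\alpha=0$ and $\beta=\infty$, continuity follows from monotone convergence and coercivity. Substituting $\xi=y/\ell$ in (1) therefore gives $L_*/\ell\to J/\log\lambda$. We consider only layers up to $L_0=\lceil3L_*\rceil=O(\ell)$.

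### B.1 Propagation through One Layer

Let $u_k$ be the centered output of layer $k$, scaled so that $\langle|u_k|^2\rangle=1$, with $u_0=x/\sqrt d$. For a weight row $w$, put $z=w\cdot u_k$ and

$$
\theta=(m,F,S)=(\langle z_+\rangle,\langle z_+^2\rangle,\langle z^2\rangle),\qquad\theta_0=(m_0,\tfrac12,1).
$$

Let $D=\sqrt{vS}$ for BN + ReLU and $D=\sqrt{F-m^2}$ for ReLU + BN. Almost surely $z$ is centered and nonzero, so $D>0$. Both networks obey

$$
f_w=\frac{z_+-m}{D},\qquad u_{k+1}=\frac{(f_{w_i})_{i\le n}}{\sqrt{nN_{k+1}}},\qquad N_{k+1}=\frac1n\sum_i\|f_{w_i}\|^2,
$$

where the $w_i$ are fresh standard Gaussian rows. Always $\|f_w\|^2\le1/v$. For ReLU + BN, $N_k=1$ and $\gamma_k=0$. In both cases

$$
O-\mu=\sqrt{v_\infty N_L}\;w\cdot u_L.\tag{5}
$$

We define $\sigma=\min\{k:V_k>r^2\}$. Since $V_0\le2/d$, we have $\sigma\ge1$.

For the rest of this subsection we condition on $u=u_k$ and set

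$$
\eta=t+V+\sqrt{R(R+\sqrt V)}.
$$

> **Lemma B.2 (Batch statistics).** We have $\mathbb E\theta=\theta_0-(m_0V/2,0,0)$ and $\|\theta-\theta_0\|_2\le C\eta$. For every orthogonal projection $P$,
> $$\|\mathbb E[\theta\mid Pw]-\theta_0\|_2\le C(V+\operatorname{tr}P\Sigma).\tag{6}$$
> If $\eta$ is below an absolute constant $\eta_0$, then
> $$\mathbb P(|\theta-\theta_0|>10^{-3})\le Ce^{-c/R}.\tag{7}$$

*Proof.* The mean follows from $\langle s\rangle=1-V/2$.

We have $\operatorname{Cov}(z_+,z'_+)=u\cdot u'/4+O(|u\cdot u'||\rho|)$. The first term averages to zero, so (2) gives $\operatorname{Var}m\le CR(R+\sqrt V)$. For $z_+^2$ and $z^2$, Hermite expansion writes the covariance as a constant times $ss'\,u\cdot u'$, plus $O((u\cdot u')^2)$. Since $|\langle su\rangle|^2=|\langle(s-1)u\rangle|^2\le VR$, the same bound holds for $F$ and $S$.

Conditioning on $Pw$ multiplies the norm of the degree-$j$ Hermite component of a function of $w\cdot e$ by $|Pe|^j$. Degree one contributes nothing to $m$. It contributes at most $C|\langle(s-1)Pu\rangle|\le C\sqrt{V\operatorname{tr}P\Sigma}$ to $F$ and $S$. By Minkowski's inequality, the higher degrees contribute at most $C\langle(s+s^2)|Pe|^2\rangle\le C(V+\operatorname{tr}P\Sigma)$. This proves (6).

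Finally, $m$, $\sqrt F$ and $\sqrt S$ are $\sqrt R$-Lipschitz in $w$. Their medians are within $C\eta$ of their values at $\theta_0$. Gaussian concentration gives (7). ∎

> **Lemma B.3 (Mean-square propagation).** If $\eta\le\eta_0$, with $\eta_0$ small enough, then with probability $1-O(\ell^{-1.05})$,
> $$\|s_{k+1}-q(s_k)\|\le C\eta,\qquad R_{k+1}\le1.1R+V+2t,\tag{8}$$
> and, for BN + ReLU,
> $$N_{k+1}=1+\gamma_*V+O(\eta^2),\qquad\gamma_{k+1}=\gamma_*(1-\lambda V)+O(\eta^2).\tag{9}$$

*Proof.* Note that $n\eta^2\ge nt^2\ge\ell^{6/5}$.

**Variance ratio.** For BN + ReLU, $\gamma_{k+1}$ is the ratio of the row averages of $m^2/S$ and $(F-m^2)/S$. The second average is $vN_{k+1}$. Both functions lie in $[0,1]$ and are smooth near $\theta_0$. By Lemma B.2, their means are $m_0^2(1-V)+O(\eta^2)$ and $v+m_0^2V+O(\eta^2)$, and their variances are $O(\eta^2)$. Chebyshev's inequality at deviation $\eta^2$ gives (9).

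**Norms.** The bound on $\|f_w\|$ gives

$$
\|f_w-f_w^\circ\|\le C|D-\sqrt v|+C|m-m_0|\le C|\theta-\theta_0|.
$$

Thus $Y=\|f_w-f^\circ_w\|^2$ has mean $O(\eta^2)$. All its moments are bounded, because $\operatorname{tr}\Sigma=1$. Hölder's inequality gives $\mathbb EY^2\le C\eta^{1.9}$. The row average of $Y$ is therefore $O(\eta^2)$, except with probability $C\eta^{-2.1}/n\le C\ell^{-1.06}$.

Let $(s^\circ)^2=n^{-1}\sum_i(f^\circ_{w_i})^2$. By (3) and (4), $\mathbb E(s^\circ-q(s))^2\le C(1+s)^2/n$. Hence $\|s^\circ-q(s)\|\le t$, except with probability $C/(nt^2)$. Combining the two estimates gives $\|\sqrt{N_{k+1}}\,s_{k+1}-q(s)\|\le C\eta$. Since $N_{k+1}=1+O(\eta)$, the first bound in (8) follows.

**Covariance.** We have $N_{k+1}R_{k+1}=\|n^{-1}\sum_if_{w_i}\otimes f_{w_i}\|$. The summands are bounded in norm, so this is at most $\|\mathbb Ef\otimes f\|+t$, except with probability $C/(nt^2)$.

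Let $\bar f=f^\circ-\langle f^\circ\rangle$, so that $f=(\sqrt v/D)\bar f$. Outside the event in (7), $D^2\ge0.98v$. For independent rows $w_1,w_2$,

$$
\|\mathbb Ef\otimes f\|^2=\mathbb E\langle f_{w_1}f_{w_2}\rangle^2\le0.98^{-2}\|\mathbb E\bar f\otimes\bar f\|^2+Ce^{-c/R}.
$$

Centering is a projection and $|\kappa(\rho)|\le|\rho|$, so (3) gives $\|\mathbb E\bar f\otimes\bar f\|\le R+\gamma_*V$. Since $R\le\eta_0$ is small, the second bound in (8) follows. ∎

To follow individual inputs we need a finer estimate. Call the layer *regular* if $V\le r^2$ and $R\le r$. In that case $\eta\le2r$.

Let $\tilde\theta$ be the projection of $\theta$ onto the ball of radius $10^{-3}$ around $\theta_0$. Define $\tilde f_w$ like $f_w$, with $\tilde\theta$ in place of $\theta$. In every layer,

$$
|\tilde f|\le C(1+|z|),\qquad|\tilde f-f^\circ|\le C(1+|z|)|\tilde\theta-\theta_0|.\tag{10}
$$

> **Lemma B.4 (Pointwise propagation).** Let the layer be regular. Suppose $e^\top\Sigma e$ and $e'^\top\Sigma e'$ are at most $3r^2$, and either $x=x'$ or $|\rho|\le1/2$. Then $\mathbb E\tilde f(x)\tilde f(x')$ equals the right side of (3), up to $O(\ell^{-5/2}(1+s)(1+s'))$.
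>
> In a regular layer, any two inputs with $s,s'\le2$ also satisfy
> $$\operatorname{Var}\tilde f(x)^2=\omega+O(|\xi|+\ell^{-6/5}),\qquad|\operatorname{Cov}(\tilde f(x)^2,\tilde f(x')^2)|\le C(|\rho|+\ell^{-6/5}).\tag{11}$$

*Proof.* Let $P$ project onto the span of $e,e'$. Then $P\preceq2(ee^\top+e'e'^\top)$, so $\operatorname{tr}P\Sigma\le12r^2$.

The product $\tilde f(x)\tilde f(x')$ is a sum of three terms $\Gamma(\tilde\theta)\psi$. Here $\Gamma$ is smooth on the ball, and $\psi$ is $z_+z'_+$, $z_++z'_+$ or $1$. Each $\psi$ depends only on $Pw$, and $\|\psi\|_{16}\le C(1+s)(1+s')$. For all $\theta$,

$$
\Gamma(\tilde\theta)=\Gamma(\theta_0)+\nabla\Gamma(\theta_0)\cdot(\theta-\theta_0)+O(|\theta-\theta_0|^{15/8}).
$$

The constant terms give (3). By (6), the linear term contributes $O(r^2\|\psi\|_2)$. By Hölder, the remainder contributes $O(r^{15/8}\|\psi\|_{16})$, and $r^{15/8}=\ell^{-5/2}$.

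For (11), Hölder, (10) and the boundedness of $\tilde\theta$ give $\|\tilde f^2-(f^\circ)^2\|_2\le Cr^{9/10}=C\ell^{-6/5}$. The corresponding estimates for $f^\circ$ follow from the definition of $\omega$ and from Gebelein's inequality. ∎

### B.2 Deep Architectures: Control up to Depth $\sigma$

From now on, $\mathbb P$ and $\mathbb E$ include independent draws of the inputs. We write $\mathbb E_k$ for conditioning on the inputs and the first $k$ layers. Define

$$
X_k(x,x')=\frac1n\sum_i\tilde f_{w_i}(x)\tilde f_{w_i}(x')-\mathbb E_k\tilde f(x)\tilde f(x'),\qquad X_k=X_k(x,x),
$$

$$
I_k=\mathbf 1\{\text{layer }k\text{ regular}\}\,\frac1n\sum_i\big(f_{w_i}(x)-\tilde f_{w_i}(x)\big)^2.
$$

By (7), (10), the bound on $\|f_w\|$ and Cauchy–Schwarz, $\mathbb EI_k\le Ce^{-c/r}$.

For a depth $j\le L_0$, we use the following terms.

- A pair is *$j$-quiet* if $|X_k(x,x')|\le t(1+s_k)(1+s_k')$ for all $k<j$.
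- An input is *$j$-typical* if $|\xi_0|\le1/2$, the pair $(x,x)$ is $j$-quiet, $I_k\le\ell^{-5}$ for all $k<j$, and
$$\sum_{k<j}\frac{|X_k|}{(1+s_k)^2}\le\ell^{-4/5},\qquad\nu\{x':(x,x')\text{ not }j\text{-quiet}\}\le\ell^{-4}.$$
- A $j$-typical input is *$j$-central* if $|\xi_0|\le t$ and $\max_{i\le j}\big|\sum_{k<i}X_k\mathbf 1\{s_k\le2\}\big|\le t$.

These conditions become stronger as $j$ grows, and depend only on the first $j$ layers.

Apply Bernstein's bound to $X_k(x,x')/((1+s_k)(1+s_k'))$. Use the parameter $\pm cnt$ for quietness, $\pm\ell^2$ for the absolute sum, and $\pm ct\ell^3$ with Doob's inequality for the maximum. Together with Markov's inequality and chi-square tails, this gives

$$
\mathbb P(\text{not quiet})+\mathbb P(\text{not typical})\le e^{-c\ell^{6/5}},\qquad\mathbb P(\text{not central})\le e^{-c\ell^{1/5}}.\tag{12}
$$

Let $\Omega_j$ be the event that

- $V_k\le r^2$ and $|N_{k+1}-1|\le\ell^{-5/2}$ for all $k<j$;
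- $\nu(\text{not }j\text{-central})\le\ell^{-4}$.

These events decrease in $j$, and $\Omega_j$ depends only on the first $j$ layers.

> **Lemma B.5.** On $\Omega_j$ the following hold, with quiet, typical and central referring to depth $j$.
>
> (a) For $k\le j$, typical inputs have $s_k\ge1/2$, central inputs have $|\xi_k|\le3t$, and $R_k\le Ct+2V_k$.
>
> (b) For $k<j$ and typical $x$,
> $$s_{k+1}^2=q(s_k)^2+X_k+O(\ell^{-5/2}(1+s_k)^2)=(1+O(t))\,q(s_k)^2.\tag{13}$$
>
> (c) For $k<j$ and a quiet pair of typical inputs with $|\rho_k|\le1/10$,
> $$|\rho_{k+1}|\le\tfrac45|\rho_k|+Ct+C\min(1,|\xi_k|)\,|\xi_k'|.\tag{14}$$

*Proof.* We use induction on $k$. Assume (b) and (c) at all earlier steps.

By (4) and (13), typical inputs have $s_k\ge1/2$. For central inputs, summing (13) gives $|\xi_k|\le2t+C\ell(t^2+\ell^{-5/2})\le3t$.

Fix a typical $x$. Discard those $x'$ that are not central, do not form a quiet pair with $x$, or have $|\rho_0|>t$. The last set has mass at most $2e^{-cdt^2}$, so the discarded mass is at most $3\ell^{-4}$. For the remaining $x'$, iterating (14) gives $|\rho_k|\le Ct$. Every set $E$ satisfies $\langle s_k^2\mathbf 1_E\rangle\le2V_k+2\nu(E)$. Hence

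$$
e_k^\top\Sigma_ke_k\le Ct^2+2V_k+6\ell^{-4}.
$$

By the same bounds, the central inputs contribute a matrix of Frobenius norm at most $Ct$ to $\Sigma_k$. The others contribute a positive semidefinite matrix of trace at most $2V_k+2\ell^{-4}$. This proves (a).

If $k<j$, the layer is therefore regular, and Lemma B.4 applies to typical inputs. Replacing $\tilde f$ by $f$ and dividing by $N_{k+1}$ changes the inner products by $O(\ell^{-5/2}(1+s_k)(1+s'_k))$. This gives (b). For (c), divide by $s_{k+1}s'_{k+1}\ge(1-Ct)s_ks_k'$, and use $|\kappa(\rho)|\le0.77|\rho|$ for $|\rho|\le1/10$. The constants in (b) and (c) do not depend on those in (a), so they do not grow during the induction. ∎

With probability $1-o(1)$, the conclusions of Lemma B.3 hold at every step $k<L_0$ with $\eta_k\le\eta_0$, and $\nu(\text{not }L_0\text{-central})\le\ell^{-4}$. On this event, if $\Omega_j$ holds and $j<\sigma\wedge L_0$, then layer $j$ is regular and $\Omega_{j+1}$ holds. Thus

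$$
\mathbb P(\Omega_{\sigma\wedge L_0})\to1.\tag{15}
$$

### B.3 The Cost of an Escape

We use an exponential martingale of the kind familiar from Freidlin and Wentzell (1984). Fix a large $K$. In Sections B.3–B.5, constants may depend on $K$ unless stated otherwise. Put

$$
g(y)=\min(p(y),K)\,\min\big(1,(2-|y|/K)_+\big),\qquad h(y)=-\int_y^\infty g,\qquad H=by^2g+\alpha g^2.
$$

The function $g$ is Lipschitz and supported on $[-2K,2K]$. Also $H\le\log\lambda$, with equality where $g=p$. Define

$$
y_k=\ell\xi_k,\qquad p_k=\ell^2g(y_k)\mathbf 1\{\Omega_k,\ V_k\le r^2\},\qquad M_j(x)=\prod_{k<j}\frac{e^{p_kX_k}}{\mathbb E_ke^{p_kX_k}}.
$$

For each $x$, this is a martingale of mean one. Bernstein's bound gives $\mathbb E[M_j^4\mid x]\le e^{C\ell}$.

> **Lemma B.6.** Uniformly on $\Omega_j$ and over $j$-typical inputs,
> $$\log M_j=\ell h(y_j)-\ell h(y_0)-\sum_{k<j}H(y_k)+o(\ell).\tag{16}$$

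*Proof.* Suppose first that $|y_k|\le3K$. Cumulant expansion and (11) give

$$
\log\mathbb E_ke^{p_kX_k}=\frac{p_k^2(\omega+o(1))}{2n}+O(\ell^6/n^2)=\alpha g(y_k)^2+o(1).
$$

By (13), $\xi_{k+1}-\xi_k=b\xi_k^2+X_k+O(\ell^{-5/2})$. Taylor's formula then gives

$$
\ell h(y_{k+1})-\ell h(y_k)=p_kX_k+by_k^2g(y_k)+O(\ell^{-1/2}+\ell^3X_k^2).
$$

By typicality, these errors sum to $O(\ell^{1/2}+\ell^3t\ell^{-4/5})=o(\ell)$.

If $y_k>3K$, then (4) and (13) give $y_{k+1}>2K$, because $\ell t\to0$. If $y_k<-3K$, then $s_k\ge1/2$ implies $\gamma_*(s_k-1)^2\le|\xi_k|/6$, so $y_{k+1}<-2K$. These steps contribute zero to both sides. ∎

### B.4 No Failure before the Horizon

We show that $\mathbb P(\sigma\le(1-\varepsilon)L_*)\to0$. On $\Omega_j$,

$$
V_j\le9t^2+\ell^{-4}+\langle s_j^2\mathbf 1\{s_j>2\}\rangle.\tag{17}
$$

**Typical inputs.** At a step with $|y_k|\le3K$, the quantity $\log(1+s^2)$ increases by $O(t)$, and $H\le\log\lambda$. At any other step it increases by at most $\log\lambda+O(t)$, by (4), and $H=0$. Therefore

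$$
\log(1+s_j^2)+\sum_{k<j}H(y_k)\le j\log\lambda+o(\ell).
$$

If $s_j>2$, then $h(y_j)=0$, and (16) yields $s_j^2\le M_j\,e^{\ell h(y_0)}\lambda^je^{o(\ell)}$.

For $0\le a\le2K$, the chi-square Chernoff bound gives $\nu(y_0\ge a)\le\exp(-(1-o(1))da^2/(4\ell^2))$. The function $h$ is continuous and nondecreasing, and it vanishes beyond $2K$. Splitting $[0,2K]$ into short intervals therefore gives

$$
\langle e^{\ell h(y_0)}\rangle\le e^{-\ell J_K+o(\ell)},\qquad J_K=\min_{y\ge0}\{\beta y^2-h(y)\}.
$$

By monotone convergence and coercivity, $J_K\uparrow J$ as $K\to\infty$.

**Other inputs.** On $\Omega_j$, for $k<j$, (10) gives

$$
1+s_{k+1}^2\le\Lambda_k(1+s_k^2)+3I_k,\qquad\Lambda_k=\frac Cn\sum_i\big(1+(w_i\cdot e_k)^2\big).
$$

Here $e_k$ is any unit vector if $s_k=0$, and $\mathbb E_k\Lambda_k^2\le C$. Iteration bounds $s_j^2$ by the sum of $(1+s_0^2)\prod_k\Lambda_k$, whose second moment is at most $e^{C\ell}$, and a term of mean at most $e^{C\ell-c/r}$. By (12) and Cauchy–Schwarz,

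$$
\mathbb E[s_j^2;\ \Omega_j,\ x\text{ not }j\text{-typical}]\le e^{-c\ell^{6/5}}.
$$

Markov's inequality and (17) now give

$$
\mathbb P(\sigma=j,\ \Omega_j)\le2r^{-2}\big(\lambda^je^{-\ell J_K+o(\ell)}+e^{-c\ell^{6/5}}\big).
$$

Choose $K$ with $J_K>(1-\varepsilon/2)J$, sum over $j\le(1-\varepsilon)L_*$, and use (15).

### B.5 Outliers Appear in a Typical Network

We show that $\mathbb P(\sigma\ge L)\to0$ for $L=\lceil(1+\varepsilon)L_*\rceil$ and $0<\varepsilon<1$.

**The optimal path.** Let $y_*$ attain the minimum defining $J$. It is positive if $\alpha=0$. Take $K>\max(y_*,p(y_*))$, so that $g=p$ on $[y_*,K]$. Let $Y$ solve

$$
\dot Y=bY^2+2\alpha g(Y),\qquad Y(0)=y_*.
$$

On $[y_*,K]$ its speed is $\sqrt{b^2Y^4+4\alpha\log\lambda}\ge(\log\lambda)/p(Y)$. It therefore reaches $K$ at a time $\tau\le J/\log\lambda$. Put $T=\lfloor\tau\ell\rfloor$.

Let $B=\{x:|y_0-y_*|\le\ell^{-1/4}\}$. Then $\nu(B)=e^{-\beta y_*^2\ell+o(\ell)}$. For $\beta<\infty$ this follows from the chi-square density. For $\beta=\infty$, we have $y_*=0$ and $\nu(B)\to1$.

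**Change of measure.** Let $\mathbb Q$ have density $M_T\mathbf 1_B/\nu(B)$ with respect to $\mathbb P$. Given the past, the rows of the next layer remain independent under $\mathbb Q$. For $k<T$, each is tilted by $\exp(p_k\tilde f_w(x)^2/n)$.

Write $\delta_k=\mathbb E_k^{\mathbb Q}X_k$. By (11), $\delta_k=(p_k/n)(\omega+o(1))$ for $k<T$, and $\delta_k=0$ afterwards. The conditional variance of $X_k$ is $O(1/n)$ when $s_k\le2$.

Let $A$ be the random set of $L_0$-typical inputs in $B$ for which

$$
\max_{j\le L_0}\Big|\sum_{k<j}(X_k-\delta_k)\mathbf 1\{s_k\le2\}\Big|\le t.
$$

By Doob's inequality, this bound fails with $\mathbb Q$-probability $O(\ell/(nt^2))=o(1)$. Typicality fails with $\mathbb Q$-probability $o(1)$, by (12) and Cauchy–Schwarz. Hence $\mathbb Q(x\in A)\to1$.

Let $x\in A$, and suppose $\Omega_j$ holds with $j\le T$. Until the path leaves $[-3K,3K]$, (13) gives, for $k\le j$,

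$$
y_k=y_*+\frac1\ell\sum_{i<k}\big(by_i^2+2\alpha g(y_i)\big)+o(1).
$$

Gronwall's inequality yields, uniformly,

$$
\max_{k\le j}|y_k-Y(k/\ell)|=o(1).\tag{18}
$$

**Second moment.** As in the $L^2$ method for directed polymers (Bolthausen, 1989), we compare two inputs in the same network. Put $Z=\langle M_T\mathbf 1_A\rangle/\nu(B)$, so that $\mathbb EZ\to1$. Define

$$
\Xi_k=\log\frac{\mathbb E_ke^{p_kX_k+p_k'X_k'}}{\mathbb E_ke^{p_kX_k}\;\mathbb E_ke^{p_k'X_k'}}.
$$

For fixed $x,x'$, the product $M_T(x)M_T(x')\exp(-\sum_{k<T}\Xi_k)$ has mean one. If $p_kp_k'=0$, then $\Xi_k=0$. Otherwise $\Omega_k$ holds, the layer is regular, and cumulant expansion with (11) gives

$$
|\Xi_k|\le C\frac{\ell^4}n\big(|\rho_k|+\ell^{-6/5}\big)+C\frac{\ell^6}{n^2}\le C\big(|\rho_k|+\ell^{-6/5}\big).
$$

Suppose $x,x'\in A$ form an $L_0$-quiet pair with $|\rho_0|\le\ell^{-1/2}$. On $\Omega_k$, (14) and (18) give $|\rho_k|\le(4/5)^k\ell^{-1/2}+Ct$. Thus $\sum_{k<T}|\Xi_k|=o(1)$.

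Pairs that are not quiet, or have $|\rho_0|>\ell^{-1/2}$, have probability at most $e^{-c\ell^{6/5}}$. They contribute $o(1)$ to $\mathbb EZ^2$, by Cauchy–Schwarz and $\mathbb EM_T^4\le e^{C\ell}$. So $\mathbb EZ^2\le1+o(1)$, and $Z\to1$ in probability.

On $\Omega_T$, (16) and (18) give $\log M_T=\ell\int_{y_*}^Kp-T\log\lambda+o(\ell)$ for all $x\in A$. On $\Omega_T\cap\{Z\ge1/2\}$, it follows that

$$
\nu(A)\ge\lambda^Te^{-\ell J-o(\ell)}.\tag{19}
$$

**Growth.** Work on $\Omega_L$ and take $x\in A$. For $k\ge T$, put

$$
\chi_k=\xi_T+\gamma_*\sum_{T\le i<k}(s_i-1)^2\ge\frac K{2\ell}.
$$

Until $s_k$ exceeds $2$, (13) and the definition of $A$ give $\xi_k=\chi_k+O(t)$. During that time, $\chi_k\le4$ and $s_k-1\ge\chi_k/6$. Hence $1/\chi_k$ decreases by at least an absolute constant per step. So $s_k$ exceeds $2$ within $C_1\ell/K$ steps, where $C_1$ is absolute. For large $K$, this happens before depth $L$.

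From then on, (13) multiplies $s_k^2$ by at least $1.1$ per step. Since $q(s)^2/s^2\to\lambda$ as $s\to\infty$,

$$
s_L^2\ge\lambda^{L-T-C_1\ell/K}e^{-o(\ell)}.
$$

On $\Omega_L\cap\{Z\ge1/2\}$, this and (19) give

$$
1=\langle s_L^2\rangle\ge\exp\Big(\ell\Big[\varepsilon J-\frac{C_1\log\lambda}K-o(1)\Big]\Big).
$$

For large $K$ this is impossible. Thus $\mathbb P(\Omega_L)\to0$, and (15) gives $\mathbb P(\sigma\ge L)\to0$. Together with Section B.4, this proves $\sigma/L_*\to1$.

### B.6 From Hidden Layers to the Output

We work on the event, of probability $1-o(1)$, on which $\sigma\le2L_*$, $\Omega_\sigma$ holds, and Lemma B.3 holds at every applicable step below $L_0$.

**Before the horizon.** All layers $L<\sigma$ are regular. Part 1 of Theorem B.1 follows from (5), (9) and Lemma A.1.

Moreover, $\mathbb E_{\rm out}|G_0-\Phi(\mu/\sqrt{v_\infty})|\le\Delta_L$. Given the hidden weights, $\mu/\sqrt{v_\infty}$ is centered Gaussian with variance $\gamma_LN_L\to\gamma_\infty$. This gives the limit law of $G_0$.

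**At the horizon.** Put $a_j=\lambda^{j/2}\sqrt{V_\sigma}$. Let $E$ be the set of inputs that are not $\sigma$-central, so that $\sqrt{\nu(E)}\le\ell^{-2}\le t$. Whenever $\eta_k\le\eta_0$, (8) and the properties of $q$ give

$$
\sqrt{V_{k+1}}\le\sqrt{\lambda V_k}+C\eta_k,\qquad\|s_{k+1}\mathbf 1_E\|\ge\sqrt\lambda\,\|s_k\mathbf 1_E\|-C\eta_k.\tag{20}
$$

In particular $r<a_0\le Cr$, and $t=r^{1.05}\le a_j^{1.05}$.

We claim that, for a small absolute constant $c_1$ and all $j$ with $a_j\le c_1$,

$$
R_{\sigma+j}\le a_j^{1.04},\qquad\sqrt{V_{\sigma+j}}\le a_j+a_j^{1.01},\qquad\|s_{\sigma+j}\mathbf 1_E\|\ge a_j-a_j^{1.01}.\tag{21}
$$

For $j=0$, Lemma B.5 gives $R_\sigma\le Ct$ and $\|s_\sigma\mathbf 1_E\|\ge a_0-4t$, which suffice.

If (21) holds at $j$, then $\eta_{\sigma+j}\le Ca_j^{1.02}\le\eta_0$. The first bound passes to $j+1$ by (8), because $1.1<\sqrt\lambda$. The other two pass by (20), because $\sqrt\lambda\,a^{1.01}+Ca^{1.02}\le(\sqrt\lambda\,a)^{1.01}$ for small $a$. This proves the claim.

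Let $j=O(\log\ell)$ be the last index with $a_j\le c_1$. Put $L=\sigma+j$ and $a=a_{j-1}\in[c_1/\lambda,c_1]$. Since $\sqrt V\ge\|s\mathbf 1_E\|-t$, (21) gives

$$
V_{L-1}=a^2+O(a^{2.01}),\qquad V_L=\lambda a^2+O(a^{2.01}),\qquad\eta_{L-1}^2=O(a^{2.04}).
$$

For BN + ReLU, (9) now gives $\gamma_L\le\gamma_*-a^2/2$, since $\gamma_*\lambda>1/2$. For both placements,

$$
\sqrt{N_L}\,\langle s_L\rangle\le1+\frac{(\gamma_*-\lambda)a^2}2+O(a^{2.01})\le1-\frac{a^2}4.
$$

By (5), the standardized output, averaged over the output weights, has the law of $U=\sqrt{N_L}\,s_L\zeta$. This law is within Kolmogorov distance $\Delta_L$ of $\mathcal N(0,1)$. For every $M>0$,

$$
\mathbb E\min(|\zeta|,M)-2M\Delta_L\le\mathbb E|U|\le(1-a^2/4)\,\mathbb E|\zeta|.
$$

Taking $M$ large in terms of $c_1$ bounds $\Delta_L$ below by an absolute constant. This proves part 2 and completes the proof of Theorem B.1. ∎

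## C Layer Normalization

### C.1 ReLU + LN

> **Theorem C.1 (ReLU + LN).** Let $n,d\to\infty$ and $L=L(n,d)\ge1$. Then $\Delta_L\to0$ in probability if and only if $L/2^n\to0$. In that case $\gamma_L\to0$ and $G_0\to1/2$ in probability.

*Proof.* Let $u_k$ be the output of layer $k$ divided by $\sqrt n$, and let $u_0=x/|x|$. Then $|u_k|\in\{0,1\}$ and $O=w\cdot u_L$.

**Necessity.** A nonzero representation becomes zero when all $n$ pre-activations are nonpositive, and it then stays zero. As in Rister and Rubin (2020),

$$
\mathbb E\,\nu(u_L=0)=1-(1-2^{-n})^L.
$$

This atom has mass at most $2\Delta_L$. So $\Delta_L\to0$ forces $L=o(2^n)$.

**One layer.** For sufficiency, follow two independent inputs. Their pre-activations $z,z'\in\mathbb R^n$ consist of independent standard Gaussian pairs of correlation $\rho$. Write $\tau=\sqrt{1-\rho^2}$, and use hats for values after one layer. *Kill* the pair if $z$ or $z'$ has no positive coordinate, or if both have at most two. We need three estimates for surviving pairs.

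(i) For each fixed $\epsilon>0$, Bernstein's bound gives $|\hat\rho-\kappa(\rho)|\le\epsilon$, except with probability $Ce^{-c_\epsilon n}$. Also $|\kappa(\rho)|\le0.87|\rho|$ when $|\rho|\le1/2$.

(ii) If $1/2<|\rho|<1$, then $\hat\tau\ge(1+c)\tau$, except with probability $Ce^{-cn}$.

For negative $\rho$, this follows from (i) and $|\kappa(\rho)|\le0.74|\rho|$. For positive $\rho$, the coordinates of $z_+$ and $(z'_+-z_+)/\tau$ have bounded sub-Gaussian norms. The ratio $\hat\tau^2/\tau^2$ is the determinant of their empirical covariance matrix, divided by the empirical variances of $z_+$ and $z'_+$. It therefore concentrates exponentially around $(1-\kappa(\rho)^2)/(1-\rho^2)$, uniformly in $\rho$. This value exceeds $1+c$, because $\rho-\kappa(\rho)\ge\rho(1-\rho)/4$.

(iii) For $|\rho|<1$, we have $\mathbb E[(\tau/\hat\tau)^{1/4};\text{ survival}]\le Cn^4$.

By symmetry, suppose $z'$ is positive on a set $I$ of three coordinates. Choose a unit vector $e_I$, depending only on $z$ and $I$, supported on $I$ and orthogonal to $\mathbf 1$ and $z_+$. Then $\hat\tau\ge|e_I\cdot z'|/|z'|$. Given $z$, the variable $e_I\cdot z'/\tau$ is Gaussian with variance one, so its absolute moment of order $-1/2$ is bounded. Apply Cauchy–Schwarz and sum over $I$.

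**Deep architectures.** We use a negative moment of the separation, as is customary for two-point motions (Baxendale and Stroock, 1988). Put

$$
U_k=\tau_k^{-1/8}\,\mathbf 1\{\text{alive},\ |\rho_k|>1/2\}.
$$

Cauchy–Schwarz and (iii) control the exceptional events in (i) and (ii). This gives $\mathbb EU_{k+1}\le(1-c)\mathbb EU_k+Ce^{-cn}$. The density of $\rho_0$ is proportional to $(1-\rho^2)^{(d-3)/2}$, so $\mathbb EU_0\to0$. Hence

$$
\mathbb P(\text{alive},\ |\rho_k|>1/2)\le o(1)(1-c)^k+Ce^{-cn}.
$$

When $|\rho|\le1/2$, each coordinate pair is doubly nonpositive with probability at most $1/3$. The probability of being killed in one step is then at most $2^{1-n}+n^43^{4-n}$. For any $\rho$, it is at most $Cn^22^{-n}$. If $L=o(2^n)$, the total killing probability is therefore at most

$$
L\big(2^{1-n}+n^43^{4-n}\big)+Cn^22^{-n}\big(1+Le^{-cn}\big)\to0.
$$

By (i), uniformly in $k$,

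$$
\mathbb E[|\rho_{k+1}|;\text{alive}]\le0.87\,\mathbb E[|\rho_k|;\text{alive}]+o(1).
$$

So $\mathbb E|\rho_L|\to0$. It follows that $V_L$, $R_L$ and $\mathbb E_{\rm out}\mu^2=\langle\!\langle\rho_L\rangle\!\rangle$ all tend to zero in probability. Lemma A.1 completes the proof. ∎

### C.2 LN + ReLU

> **Theorem C.2 (LN + ReLU).** If $n,L\to\infty$, then for any $d$ the law of $G_0$ converges to $\frac12(\delta_0+\delta_1)$.

*Proof.* For $n\ge2$, the representation is almost surely a positive multiple of the nonzero vector $(z-\bar z\mathbf 1)_+$, where $\bar z$ is the layer mean. By the law of large numbers, one layer maps the cosine $\rho$ to $\Psi(\rho)+o(1)$ in probability, uniformly in $\rho$. Here $\Psi=1/\pi+2v\kappa$ is the arc-cosine map.

We have $\Psi(1)=1$ and $\Psi'(\rho)=1-\arccos(\rho)/\pi$. So $\Psi$ is increasing, and its iterates satisfy $\Psi^{\circ j}(-1)\to1$. Applying the one-layer estimate to the last $j$ layers gives $\rho_L\ge\Psi^{\circ j}(-1)-o(1)$ in probability, for every fixed $j$. Thus $\rho_L\to1$, and

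$$
\mathbb E\,G_0(1-G_0)=\frac{\mathbb E\arccos\rho_L}{2\pi}\to0.
$$

The symmetry between the two classes gives the stated limit. ∎
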